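# Axiomatizing approximate inclusion up to a factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a proof system can match the ratios implied by a finite set of ratio approximate inclusion atoms over finite teams. For unary conclusions and assumptions of bounded arity over $n$ variables, we show that Häggblom's rules are complete up to a factor $O(\log n)$. They already lose this much on binary assumptions. Our main result is that, once ternary assumptions are allowed, other rules can do only slightly better: for an absolute constant $c$, no sound and computably enumerable proof system is complete up to a factor $\log n/(\log\log n)^c$. This holds even for exact assumptions and unary conclusions. The proof uses the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

## 1 Introduction

An inclusion dependency in a real database often has exceptions, and one would like to bound their number from what is known about the other columns. Häggblom [8] studied this question in team semantics. The *ratio approximate inclusion atom* $x\subseteq_p y$ says that the number of values of $x$ missing from $y$ is at most $p$ times the number of rows. In [8], six sound rules are given and proved complete for unary atoms, and higher arities are left open.

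Since the atoms carry numbers, incompleteness can be measured. Suppose that all ordered pairs of columns among $z_1,\dots,z_{2^r}$ hold the same binary relation, and that $xy\subseteq z_1z_2$. The six rules give only the trivial bound $x\subseteq_1y$, whereas we will see that $x\subseteq_{4/r}y$ follows. Thus the rules lose a factor logarithmic in the number $n$ of variables. It is natural to try to remove this loss by adding rules.

We determine, up to a power of $\log\log n$, how much can be gained when the conclusion is unary and the assumptions have arity at most a fixed $k\ge3$.

- The six rules never lose more than a factor $O(\log n)$ (Theorem 1). This also holds for $k\le 2$.
- Every sound, computably enumerable proof system loses more than a factor $\log n/(\log\log n)^c$ on infinitely many instances (Theorem 6). Usual inclusion atoms of arity at most three suffice as assumptions.

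Hence a shortest-path computation approximates the least implied ratio within $O(\log n)$, while a slightly better approximation is uncomputable.

Implication among usual inclusion atoms is PSPACE-complete [5]. It becomes undecidable in the presence of functional dependencies [6,12], but those reductions need relations that are exactly functions. Here a value may occur in almost $\log n$ rows of a column. Fröhlich, Häggblom, Hirvonen and Hirvonen [7] recently showed that the known rules for approximate *functional* dependencies are incomplete beyond the unary case. Implication with a multiplicative loss has been studied for entropic error measures [10], where distinguishing the factors one and two is undecidable [18, Theorem 12]. These works do not treat approximate inclusion.

Our starting point is the undecidability theorem behind the refutation of the Aldous–Lyons conjecture [3,4]. Section 4 amplifies its small gap into an exponential gap for equations in permutations. Section 5 translates such equations into inclusion atoms. The main step there recovers permutations from a team, acting on small sets of its rows.

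## 2 Preliminaries

A team $T$ is a finite set of assignments with a common domain. For a sequence $x$ of variables, let $T[x]=\{s(x)\mid s\in T\}$. The two sides of an atom have the same length, its *arity*, and neither side repeats a variable. For $p\in[0,1]\cap\mathbb Q$,
$$T\models x\subseteq_p y\quad\text{if and only if}\quad |T[x]\setminus T[y]|\le p|T|.$$
We write $x\subseteq y$ for the *exact* atom $x\subseteq_0y$. Assumption sets $\Sigma$ are finite, and $\Sigma\models x\subseteq_py$ means that every team satisfying $\Sigma$ satisfies $x\subseteq_py$. Throughout, $n$ is the number of variables in the assumptions and the conclusion, and $\log$ has base two.

**Definition 1 ([8]).** We write $\vdash$ for derivability by the following rules.

- (R1) $x\subseteq_0x$.
- (R2) From $x\subseteq_pz$ and $z\subseteq_qy$, infer $x\subseteq_{p+q}y$, when $p+q\le1$.
- (R3) From $xyz\subseteq_puvw$, infer $xzy\subseteq_puwv$, when $|x|=|u|$ and $|y|=|v|$.
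- (R4) From $xy\subseteq_puv$, infer $x\subseteq_pu$, when $|x|=|u|$.
- (R5) From $x\subseteq_py$, infer $x\subseteq_qy$, when $q\ge p$.
- (R6) $x\subseteq_1y$.

**Definition 2.** A *proof system* is any relation $\vdash'$ between assumption sets and atoms. It is *sound* if it is contained in $\models$, and *effective* if it is computably enumerable. It is *complete up to a factor $F(n)$* on a class of instances if, for these instances, $\Sigma\models x\subseteq_py$ implies $\Sigma\vdash'x\subseteq_qy$ for some $q\le F(n)p$.

## 3 Completeness up to a logarithmic factor

As in [8], we build a team from the derivable distances to the variables. We keep it small by using the independent set families of Kleitman and Spencer [11].

**Theorem 1 (Approximate completeness).** *Let the atoms of $\Sigma$ have arity at most $k\ge1$, let $x,y$ be single variables, and put $L=\lceil k2^k\ln(2n)\rceil$. If $\Sigma\models x\subseteq_py$, then $\Sigma\vdash x\subseteq_qy$ for some $q\le Lp$.*

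*Proof.* We may assume that $x\ne y$ and $k\le n$. For each $u\subseteq_qv$ in $\Sigma$ and each position $j$, draw an edge of weight $q$ from $u_j$ to $v_j$. Let $d(w)$ be the minimum of $1$ and the distance from $x$ to $w$. The rules give $\Sigma\vdash x\subseteq_{d(y)}y$, so it suffices to show $d(y)\le Lp$.

There are sets $Z_1,\dots,Z_L$ of variables whose intersections with any $k$-element set yield all its subsets. Indeed, there are at most $(2n)^k$ requirements, and random sets miss a given one with probability $(1-2^{-k})^L<(2n)^{-k}$.

Let $N$ be a common denominator of the approximations in $\Sigma$. For $1\le i\le N$ and $1\le l\le L$, define
$$s_{i,l}(w)=\begin{cases}i&\text{if }w\in Z_l\text{ and }d(w)<i/N,\\0&\text{otherwise.}\end{cases}$$
Add constant assignments with fresh values to obtain a team $T$ of size exactly $NL$.

Let $u\subseteq_qv$ be in $\Sigma$. By the choice of the sets $Z_l$, the tuple $s_{i,l}(u)$ belongs to $T[v]$ unless $d(u_j)<i/N\le d(v_j)$ for some $j$. As $d(v_j)\le d(u_j)+q$, there are at most $kqN$ such $i$. Each accounts for at most $2^k$ tuples, so $|T[u]\setminus T[v]|\le k2^kqN\le q|T|$. Hence $T\models\Sigma$.

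The values $1,\dots,Nd(y)$ lie in $T[x]\setminus T[y]$. Therefore $Nd(y)\le pNL$. ∎

For the converse, note that approximations never decrease along a derivation. A derivation of $x\subseteq_qy$ with $q<1$ thus avoids R6. If $\Sigma$ is exact, replacing all its approximations by $0$ shows that $\Sigma\models x\subseteq y$.

**Theorem 2 (Logarithmic loss).** *For every integer $r\ge4$ there is a set $\Sigma$ of exact binary atoms over $2^r+2$ variables, including $x$ and $y$, such that $\Sigma\models x\subseteq_{4/r}y$, but $\Sigma\vdash x\subseteq_qy$ only for $q=1$.*

*Proof.* Use variables $x,y,z_1,\dots,z_{2^r}$. Let $\Sigma$ contain $xy\subseteq z_1z_2$ and all atoms $z_iz_j\subseteq z_{i'}z_{j'}$ with $i\ne j$ and $i'\ne j'$. The team of all $\{0,1\}$-valued assignments with $s(y)=0$ shows that $\Sigma\not\models x\subseteq y$. This proves the second claim.

Let $T\models\Sigma$ with $A=T[x]\setminus T[y]\ne\emptyset$, and put $C=|T|/|A|$. Write $Q_i(a)=\{s\in T\mid s(z_i)=a\}$. Call $a\in A$ *light* if the average of $|Q_i(a)|$ over $i$ is at most $2C$. At least half of $A$ is light.

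Suppose that some assignment takes two different light values $a,b$ on the variables $z_i$. Then $Q_i(a)$ meets $Q_j(b)$ exactly when $i\ne j$. We use the set-pair argument of [2,17]. For a uniformly random $X\subseteq T$, the events "$X$ contains $Q_i(a)$ and avoids $Q_i(b)$" are pairwise disjoint. By convexity,
$$1\ge\sum_i2^{-|Q_i(a)|-|Q_i(b)|}\ge2^{r-4C}.$$

Otherwise, the sets $\bigcup_iQ_i(a)$ are disjoint for different light $a$. Every $T[z_iz_j]$ contains a pair $(a,b)$ with $b\ne a$, so the $2^r$ sets $Q_i(a)$ are distinct. Their union has at least $r$ elements, whence $|T|\ge r|A|/2$. In both cases $C\ge r/4$. ∎

Theorem 1 needs the conclusion to be unary.

**Proposition 1.** *For exact assumptions of arity at most three and binary conclusions, R1–R6 lose a factor $\Omega(\sqrt n)$.*

*Proof.* Let $r\ge2$. For distinct $i,j\le r^2$, take the atoms
$$x_1x_2\subseteq u_iv_i,\qquad u_jv_i\subseteq y_1y_2,\qquad u_iv_iu_j\subseteq z_1z_2z_3.$$
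They do not imply $x_1x_2\subseteq y_1y_2$. To see this, take all assignments into $\{0,1,2\}$ that avoid the pair $(1,2)$ on $y_1y_2$ and on each $u_jv_i$ with $j\ne i$.

Now let $T$ satisfy the atoms. Put $A=T[x_1x_2]\setminus T[y_1y_2]$ and $I_s=\{i\mid s(u_iv_i)\in A\}$. By the second kind of atom, the values $s(u_i)$ with $i\in I_s$ are distinct. If $|I_s|>r$, each pair $s(u_iv_i)$ with $i\in I_s$ therefore begins at least $r$ triples of $T[z_1z_2z_3]$. At most $|T|/r$ members of $A$ arise in this way.

Every other member equals $s(u_iv_i)$ for at least $r^2$ pairs $(s,i)$ with $i\in I_s$ and $|I_s|\le r$. There are at most $r|T|$ such pairs. Hence $T\models x_1x_2\subseteq_{2/r}y_1y_2$. ∎

## 4 Approximate equations in permutations

An *action* interprets each of finitely many generators as a permutation of a finite nonempty set $\Omega$. Words in the generators and their inverses act on the right, and $g^\tau=\tau^{-1}g\tau$. Let $\mu$ be the uniform probability measure on $\Omega$. For a word or set of words $H$, let $\operatorname{supp}H$ be the set of points moved by some word in $H$, and put $\|H\|=\mu(\operatorname{supp}H)$.

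A *system* $R$ is a finite list of equations between words, possibly with repetitions. Its length $|R|$ is its total number of letters. The *defect* $\delta_R$ of an action is the sum, over the equations $g=g'$, of $\mu\{\omega\mid\omega g\ne\omega g'\}$. A *solution* is an action of defect zero. An *extension* of an action on $\Omega$ is an action on a set $\Omega\times V$ in which the old generators act as before on the first factor and fix the second.

We use three elementary facts.

- (F1) $\operatorname{supp}(gg')\subseteq\operatorname{supp}\{g,g'\}$ and $\operatorname{supp}(g^\tau)=(\operatorname{supp}g)\tau$.
- (F2) If $\omega\tau g=\omega g\tau$, then $\omega\in\operatorname{supp}g$ if and only if $\omega\tau\in\operatorname{supp}g$.
- (F3) Let $\emptyset\ne Z\subseteq\Omega$, and let each generator $g$ send $e_g$ points of $Z$ out of $Z$. Redefining $g$ on these points gives an action on $Z$. The value of a word changes on at most $\sum e_g$ points of $Z$, where the sum runs over its letters.

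**Theorem 3 ([3, Corollary 7.5], based on [4]).** *From a Turing machine $M$ one can compute a finite set $S$ of generators, a finite set $K$ of words over $S$, a family $\mathcal F$ of subsets of $K$, and a rational $\beta\in(0,1)$ with the following property. Say that a point $\omega$ of an action* fails *if $\{g\in K\mid\omega g=\omega\}\notin\mathcal F$. If $M$ halts, there are actions with an arbitrarily small fraction of failing points. Otherwise this fraction is at least $\beta$ in every action.*

The test in [3] is a rational distribution on finitely many conditions of this form. We have taken the conjunction of those with positive weight. This does not decrease the failure probability, and increases it by at most a factor depending only on $M$.

The next lemma converts the test into a statement about sizes of supports.

**Lemma 1 (Sieving).** *From $M$ one can compute rationals $0<b<a<1$ as follows. Given finite sets $H,O$ of words, one can compute a system $E$ with additional generators, a finite set $O'$ of words, and a constant $c$ such that, for $Z=\operatorname{supp}H\setminus\operatorname{supp}O$ and $Z'=\operatorname{supp}H\setminus\operatorname{supp}O'$:*

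1. *If $M$ halts, every action of the old generators with $\operatorname{supp}O\subseteq\operatorname{supp}H$ extends to a solution of $E$ with $\operatorname{supp}O'\subseteq\operatorname{supp}H$ and $\mu(Z')\ge a\mu(Z)$.*
2. *Otherwise, every action satisfies $\mu(Z')\le b\mu(Z)+c\delta_E$.*

*Proof.* Take the test of Theorem 3 with fresh generators $S$. Let $\Lambda=\mathcal F\times\{0,\dots,2|K|\}$ and $\kappa=|\Lambda|$, and put
$$a=2^{-\kappa}(1-\beta/4),\qquad b=2^{-\kappa}(1-\beta/2).$$
Introduce generators $h_\lambda$ for $h\in H$ and $\lambda\in\Lambda$. For $\lambda\in\Lambda$ with first component $F$, let
$$P_\lambda=\{h_\lambda\mid h\in H\},\qquad P'_\lambda=F\cup\{h_\lambda^g\mid h\in H,\ g\in K\setminus F\}\cup\bigcup_{\lambda'\ne\lambda}P_{\lambda'}.$$
List these sets as $G_1,\dots,G_{2\kappa}$. Introduce generators $\tau_i$, and $g_{(i)}$ for $g\in G_i$. Let $O'$ consist of $O$ and all the $g_{(i)}$. The system $E$ says:

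- (E1) $h=\prod_\lambda h_\lambda$ for $h\in H$, in some fixed order.
- (E2) Each generator in $S$ commutes with each word in $H\cup O$.
- (E3) $g=g_{(i)}\,g_{(i)}^{\tau_i}$ for $g\in G_i$.
- (E4) Each $\tau_i$ commutes with each word in $H\cup O\cup\bigcup_jG_j$, and with each $g_{(j)}$ for $j\ne i$.

Suppose that $M$ halts. Take an action of $S$ on a set $V$ with failing fraction at most $\beta/4$. Greedily colour $V$ with $2|K|+1$ colours so that $v$ and $vg$ differ in colour whenever $g\in K$ and $vg\ne v$. Label $v$ by $\{g\in K\mid vg=v\}$ and its colour. Failing points receive arbitrary labels from $\Lambda$.

Extend the given action to $\Omega\times V\times\{0,1\}^{2\kappa}$ as follows. The generators in $S$ act on the second factor where the first lies in $\operatorname{supp}H$. The generator $h_\lambda$ acts as $h$ where the second factor has label $\lambda$. The generator $g_{(i)}$ acts as $g$ where bit $i$ is $0$. These generators fix all other points. Finally, $\tau_i$ flips bit $i$. Then (E1)–(E4) hold, and $\operatorname{supp}O'\subseteq\operatorname{supp}H$.

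Consider a point of $Z$ whose second factor $v$ does not fail and has label $\lambda$, with first component $F$. It lies in $\operatorname{supp}P_{\lambda'}$ exactly when $\lambda'=\lambda$. It lies in $\operatorname{supp}P'_{\lambda'}$ exactly when $\lambda'\ne\lambda$, because $F$ fixes $v$, and $vg^{-1}$ has another colour for $g\in K\setminus F$. So it lies in exactly $\kappa$ of the sets $\operatorname{supp}G_i$. It belongs to $Z'$ when the corresponding $\kappa$ bits are $1$. This proves the first claim.

Suppose that $M$ does not halt, and take any action. We argue up to errors bounded by computable multiples of $\delta_E$. By (E2) and (F2), the set $Z$ is invariant under $S$ up to such an error. By (F3) and Theorem 3, its failing points have measure at least $\beta\mu(Z)-O(\delta_E)$.

A point of $Z$ at which (E1) holds lies in some $\operatorname{supp}P_\lambda$, and hence in $\operatorname{supp}P'_{\lambda'}$ for all $\lambda'\ne\lambda$. Let $F$ be the first component of $\lambda$. If the point fails, it is moved by a word in $F$ or fixed by a word in $K\setminus F$. Either way, it also lies in $\operatorname{supp}P'_\lambda$. Thus it lies in at least $\kappa$ of the sets $\operatorname{supp}G_i$, and in at least $\kappa+1$ if it fails.

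Let $Z_I$ consist of the points of $Z$ that lie in $\operatorname{supp}G_i$ exactly for $i\in I$. Put $Y_i=\operatorname{supp}\{g_{(i)}\mid g\in G_i\}$. Remove the sets $Y_i$, $i\in I$, from $Z_I$ one at a time, and let $D$ be what remains just before $Y_i$ is removed. Up to errors $O(\delta_E)$, the set $D$ is $\tau_i$-invariant by (E4) and (F2), and is covered by $Y_i\cup Y_i\tau_i$ by (E3) and (F1). So $\mu(D\cap Y_i)\ge\mu(D)/2-O(\delta_E)$. Consequently,
$$\mu(Z')\le\sum_I2^{-|I|}\mu(Z_I)+O(\delta_E)\le2^{-\kappa}(1-\beta/2)\mu(Z)+O(\delta_E).\qquad∎$$

We can replace a set of words by one generator, using random subproducts [1].

**Lemma 2 (Merging).** *Given a finite set $H$ of words, one can compute a system $E$ with additional generators, among them $h'$, as follows. Every action of the old generators extends to a solution with $h'^2=1$ and $\|h'\|=\|H\|$. Every action satisfies $\|h'\|\ge\|H\|/8-\delta_E$.*

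*Proof.* Let $H=\{g_1,\dots,g_l\}$. For each subproduct $g=g_1^{e_1}\cdots g_l^{e_l}$ with $e_i\in\{0,1\}$, take fresh generators $\alpha,\alpha'$ and the equation $g=(h')^{\alpha}h'(h')^{\alpha'}h'$.

On $\Omega\times\{0,1\}$, let $h'$ flip the bit over $\operatorname{supp}H$. Each subproduct is a permutation of $\operatorname{supp}H$, and so is a product $\sigma\sigma'$ of permutations of this set with $\sigma^2=\sigma'^2=1$. Let $\alpha,\alpha'$ act as $\sigma,\sigma'$ where the bit is $1$, and trivially elsewhere. Then $(h')^\alpha h'$ acts as $\sigma$ on the first factor, and likewise for $\alpha'$. This is a solution.

Conversely, let $g_i$ be the first word of $H$ that moves $\omega$. Changing $e_i$ changes $\omega g$, so at least half of the subproducts move $\omega$. Some subproduct therefore satisfies $\|H\|/2\le\|g\|\le4\|h'\|+\delta_E$. ∎

**Definition 3.** A *module* is a system $R$ with two distinct distinguished generators occurring in it, the input $h$ and the output $h'$. It is *$\eta$-shrinking* if it has a solution in which $h$ is a fixed-point-free involution, $h'^2=1$ and $\|h'\|\le\eta$. It is *persistent* if every action satisfies $\|h'\|\ge\|h\|/16-\delta_R$.

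**Lemma 3.** *From $M$ one can compute a module that is $2^{-9}$-shrinking if $M$ halts, and persistent otherwise.*

*Proof.* Choose positive integers $i,j$ with $(1-a^i)^j\le2^{-9}$ and $jb^i\le1/2$. As $b<a$, we can take $j=\lceil7a^{-i}\rceil$ for large $i$.

A *round* starts from a set $H$ and $O=\emptyset$. It applies Lemma 1 $i$ times, each time replacing $O$ by $O'$, and takes the final $O$ as the new $H$. If $M$ halts, a round multiplies $\|H\|$ by at most $1-a^i$ in a suitable solution. Otherwise, it multiplies $\|H\|$ by at least $1-b^i$ in every action, up to a computable multiple of the defect.

Start from $H=\{h\}$, perform $j$ rounds, and apply Lemma 2. In the halting case, extend the action in which $h$ swaps two points. In the other case, $(1-b^i)^j\ge1/2$ gives $\|h'\|\ge\|h\|/16-c\delta$, where $\delta$ is the total defect and $c$ is a computable integer. Repeat every equation $c$ times. ∎

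We widen the gap by combining copies in series and in parallel, in the spirit of Moore and Shannon [13].

**Lemma 4 (Squaring).** *There is an absolute constant $c_0$ such that from any module $R$ one can compute a module $R'$ with $|R'|\le c_0|R|$ and the following properties. If $R$ is $\eta$-shrinking, then $R'$ is $256\eta^2$-shrinking. If $R$ is persistent, so is $R'$.*

*Proof.* Take two disjoint copies of $R$, and identify the output of the first with the input of the second. Add the equation $h_1=h^\zeta$, where $h_1$ is the input of the first copy and $h,\zeta$ are fresh. Call this system $R^*$, and let $g$ be the output of the second copy.

Take copies $R^*_1,\dots,R^*_{256}$ that share only $h$, with outputs $g_1,\dots,g_{256}$. For each $j<i$ and each letter of $R_i^*$, add an equation saying that the generator of that letter commutes with $g_j$. Finally, apply Lemma 2 to $\{g_1,\dots,g_{256}\}$ to obtain the output $h'$. Let $\delta$ denote the defect of this system, and let $R'$ repeat each of its equations $129$ times. Clearly $|R'|=O(|R|)$.

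Suppose that $R$ has an $\eta$-shrinking solution on $\Omega$. Let the first copy act on the first factor of $V=\Omega^2$. On its support, the output is a fixed-point-free involution of a set whose size is divisible by $|\Omega|$. We can therefore let the second copy act there as a disjoint union of copies of the given solution, and trivially elsewhere. Then $\|g\|\le\eta^2$.

Pass to $V\times\{0,1\}$ and let $h$ flip the bit. Both $h$ and $h_1$ are fixed-point-free involutions, so a suitable $\zeta$ exists. Now let $R_i^*$ act on the $i$th factor and the bit of $V^{256}\times\{0,1\}$. Since $g_j$ involves only the $j$th factor, the commutation equations hold. Lemma 2 gives $\|h'\|\le256\eta^2$.

Suppose that $R$ is persistent. Then $\|g\|\ge\|h\|/256-\delta_{R^*}$ in every action. Let $Z$ be the set of points fixed by $g_1,\dots,g_{i-1}$. By (F2), the sum of the numbers in (F3) over all letters of $R_i^*$ is at most $\delta|\Omega|$. Applying the preceding inequality to the resulting action on $Z$ gives
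$$\mu(Z\cap\operatorname{supp}g_i)\ge\mu(Z\cap\operatorname{supp}h)/256-4\delta,$$
which also holds if $Z$ is empty. Hence $\gamma_i=\|h\|-\|\{g_1,\dots,g_i\}\|$ satisfies $\gamma_i\le\frac{255}{256}\gamma_{i-1}+4\delta$. It follows that $\gamma_{256}\le\|h\|/2+1024\delta$. By Lemma 2, $\|h'\|\ge\|h\|/16-129\delta$. ∎

A *signed set* has a fixed-point-free involution $\omega\mapsto-\omega$. A *signed action* is an action on a signed set that commutes with this involution, as in [3]. A *signed system* is a nonempty list of equations $g=1$ or $g=-1$, where each word $g$ has at least two letters. Length and defect are defined as before.

**Theorem 4 (Gap amplification).** *There is an absolute constant $c_1\ge1$ such that from $M$ and $d_0$ one can compute an integer $d\ge d_0$ and a signed system of length at most $d^{c_1}$ as follows. If $M$ halts, some signed action has defect at most $2^{-d}$. Otherwise every signed action has defect at least $1/33$.*

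*Proof.* Apply Lemma 4 $i$ times to the module of Lemma 3, and put $d=2^i$. For sufficiently large $i$, the resulting module $R$ has length at most $(2c_0)^i$. Each application squares $256\eta$, so $R$ is $2^{-d}$-shrinking if $M$ halts.

Add the equations $h'=1$ and $hh^\zeta=-1$, with $\zeta$ fresh; the latter is a device from [16]. Rewrite each $g=g'$ as $gg'^{-1}=1$, and pad short words with cancelling letters. The length remains polynomial in $d$.

Suppose that $M$ halts. Extend the shrinking solution to $\Omega\times\{\pm1\}$, and let $\zeta$ flip the sign over one point of each $h$-orbit. Only $h'=1$ can be violated, and its defect is at most $2^{-d}$.

Otherwise, a signed action of total defect $\delta$ satisfies $1-\delta\le2\|h\|\le32(\|h'\|+\delta_R)\le32\delta$. ∎

## 5 A lower bound for every effective proof system

Fix a signed system $R$ of length $m$ and an integer $t\ge1$. For each equation $g_1^{e_1}\cdots g_l^{e_l}=\sigma$, with generators $g_i$ and $e_i,\sigma\in\{\pm1\}$, form a separate cycle $w_0,\dots,w_l=w_0$. Its $i$th edge has label $g_i$. It points from $w_{i-1}$ to $w_i$ if $e_i=1$, and backwards otherwise. The last edge has sign $\sigma$, and the others have sign $1$. Let $W$ be the set of all $m$ vertices. No edge is a loop.

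Our variables are $x$, $y$ and the members of $U=W^t\times\{\pm1\}$. For $u\in U$, we write $u_j$ for its $j$th vertex and $\bar u$ for the variable with the opposite sign. Let $U_{j,w}=\{u\in U\mid u_j=w\}$.

**Definition 4.** The following injective maps are *shifts*.

- (S1) The map $u\mapsto\bar u$ on $U$.
- (S2) For $j\le t$ and $w,z\in W$, the map $\phi^j_{w,z}:U_{j,w}\to U_{j,z}$ that replaces the $j$th vertex.
- (S3) For $j\le t$ and edges $(w,w')$ and $(z,z')$ with the same label, the following map on $U_{j,w}\cup U_{j,w'}$. On the first part it is $\phi^j_{w,z}$. On the second it is $\phi^j_{w',z'}$, followed by (S1) if the two edges have different signs.

The set $\Sigma(R,t)$ consists of $xy\subseteq u\bar u$ for all $u\in U$, and $\mathbf u\subseteq\phi(\mathbf u)$ for every shift $\phi$ and every sequence $\mathbf u$ of at most three distinct variables in its domain.

**Lemma 5 (Counterexample team).** *If $R$ has a signed action of defect $\delta$ with $100m\delta t\le1$, then $\Sigma(R,t)\not\models x\subseteq_{1/4}y$.*

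*Proof.* Let the action be on $\Omega$. For a set $\Gamma$ of maps $W\to\Omega$ and an edge $e=(w,w')$ of sign $\epsilon$, put
$$\Gamma\langle e\rangle=\{(\rho(w),\epsilon\rho(w'))\mid\rho\in\Gamma\}.$$
For $\omega\in\Omega$, define $\rho_\omega$ on each cycle by $\rho_\omega(w_i)=\omega g_1^{e_1}\cdots g_i^{e_i}$ for $0\le i<l$. Let $\Gamma_0=\{\rho_\omega\mid\omega\in\Omega\}$. Then $\Gamma_0\langle e\rangle$ is the graph of the permutation labelling $e$, except possibly for the last edge of a cycle. For these last edges, the symmetric differences from the graphs contain at most $2\delta|\Omega|$ pairs in total.

For each such pair $(\omega,\omega')$, put $D=\{\pm\omega,\pm\omega'\}$. Add all maps $W\to D$ that are constant outside at most one vertex. There are at most $16m$ of them, and they contribute exactly $D^2$ to every edge. The resulting set $\Gamma$ has the following properties:

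- $\Gamma\langle e\rangle$ depends only on the label of $e$;
- $\Gamma$ is closed under negation and takes every value at every vertex;
- $|\Gamma|\le(1+32m\delta)|\Omega|$.

Write $\Omega=V\times\{\pm1\}$, with negation acting on the sign, and take a fresh value $*$. Each $(\rho_1,\dots,\rho_t)\in\Gamma^t$ defines an assignment $s$. For $u\in U$, write $\rho_j(u_j)=(v_j,\epsilon_j)$ and put
$$s(u)=\begin{cases}(v_1,\dots,v_t)&\text{if }\epsilon_1\cdots\epsilon_t\text{ is the sign of }u,\\ *&\text{otherwise.}\end{cases}$$
Let $s(y)=*$, and let $x$ copy one fixed variable of $U$. The team $T$ consists of these assignments and the constant assignment $*$.

We have $T[xy]=(V^t\cup\{*\})\times\{*\}\subseteq T[u\bar u]$. For the other atoms it suffices, given $s$ and a shift $\phi$, to find $s'\in T$ with $s'(\phi u)=s(u)$ on the domain of $\phi$. The constant assignment is its own witness. Otherwise:

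- For (S1), negate $\rho_1$.
- For (S2), replace $\rho_j$ by some $\rho\in\Gamma$ with $\rho(z)=\rho_j(w)$.
- For (S3), with edge signs $\epsilon$ and $\epsilon'$, replace $\rho_j$ by some $\rho\in\Gamma$ with $(\rho(z),\epsilon'\rho(z'))=(\rho_j(w),\epsilon\rho_j(w'))$.

Thus $T\models\Sigma(R,t)$. Negating an even number of the $\rho_j$ does not change $s$, so
$$|T|\le2^{1-t}|\Gamma|^t+1\le2e^{0.32}|V|^t+1<4|V|^t.$$
As $T[x]\setminus T[y]=V^t$, the lemma follows. ∎

For the converse, fix a team $T\models\Sigma(R,t)$ with $A=T[x]\setminus T[y]\ne\emptyset$, and put $C=|T|/|A|$. A *cell* of a pair $(u,v)\in U^2$ is a nonempty set
$$[u,v;a,b]=\{s\in T\mid s(u)=a,\ s(v)=b\}.$$
The same set of assignments may be a cell of many pairs.

**Lemma 6 (Transport).** *For a shift $\phi$, the rule $[u,v;a,b]\mapsto[\phi u,\phi v;a,b]$ defines a bijection from the cells of pairs in its domain to the cells of pairs in its range.*

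*Proof.* The inverse of a shift is a shift. Hence $T[\mathbf u]=T[\phi(\mathbf u)]$ for all sequences of at most three variables in the domain, also with repetitions. Nonemptiness of $[u,v;a,b]$ is determined by $T[uv]$. The containment $[u,v;a,b]\subseteq[u',v';a',b']$ is determined by $T[uvu']$ and $T[uvv']$. So nonemptiness and equality are preserved in both directions. ∎

Write $-Q$ for the image of a cell $Q$ under (S1), and call $Q$ *odd* if $-Q\ne Q$. Let $f(Q)$ be the probability that $Q$ is a cell of a uniformly random pair in $U^2$. The cells of each pair partition $T$, so $\sum_Qf(Q)\le|T|$. Put
$$\Phi=\sum_{Q\text{ odd}}f(Q)^2.$$

**Lemma 7 (Frequent cells).** *We have $\Phi\ge e^{-9C}|T|$.*

*Proof.* Let $Q_s(u)=\{s'\in T\mid s'(u)=s(u)\}$. Let $U_s$ be the set of $u\in U$ with $|Q_s(u)|\le2C$ and $s(u)\ne s(\bar u)$, and put $\nu_s=|U_s|/|U|$.

For each $u$, at least half of the values in $A$ occur at $u$ in at most $2C$ assignments. By $xy\subseteq u\bar u$, each of them occurs in an assignment with $s(u)\ne s(\bar u)$. Hence the average of $\nu_s$ over $T$ is at least $1/(2C)$.

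Fix $s$ with $\nu_s>0$, and choose $u,v$ independently and uniformly from $U_s$. The random cell $\mathbf Q=Q_s(u)\cap Q_s(v)$ contains $s$ and has size at most $2C$. It is odd, because $s\notin-\mathbf Q$.

Put $\pi_{s'}=\Pr[s'\in Q_s(u)]$. Then $\sum_{s'}\pi_{s'}\le2C$ and $\Pr[s'\in\mathbf Q]=\pi_{s'}^2$. In natural units, the indicator of an event of probability $\pi^2$ has entropy at most $\pi^2\ln(e/\pi^2)\le2\pi$. By subadditivity, $\mathbf Q$ has entropy at most $4C$. Jensen's inequality then gives $\sum_Q\Pr[\mathbf Q=Q]^2\ge e^{-4C}$.

Now $f(Q)\ge\nu_s^2\Pr[\mathbf Q=Q]$. When we sum over $s$, each cell occurs for at most $2C$ assignments. Therefore
$$2C\,\Phi\ge e^{-4C}\sum_s\nu_s^4\ge e^{-4C}(2C)^{-4}|T|.$$
The claim follows from $2C\le e^C$. ∎

A frequent cell cannot depend strongly on many of the $t$ coordinates. We make this precise by an entropy argument familiar from parallel repetition [15] and from Chang's inequality [9]. Let $f_{j,w}(Q)$ be the probability that $Q$ is a cell of a uniformly random pair in $U_{j,w}^2$.

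**Lemma 8 (A stable coordinate).** *Put $\theta=6m^5\sqrt{C/t}$. For some $j\le t$,*
$$\sum_{w\in W}\ \sum_{Q\text{ odd}}\bigl|f_{j,w}(Q)^2-f(Q)^2\bigr|\le\theta\,\Phi.$$

*Proof.* Fix $Q$ and omit it from the notation. Condition a uniformly random pair $(u,v)$ on having $Q$ as a cell. Let $D_j$ be the relative entropy of the conditional law of $(u_j,v_j)$ with respect to the uniform law on $W^2$. Before conditioning, these $t$ pairs are independent. Superadditivity of relative entropy thus gives $\sum_jD_j\le\ln(1/f)$.

The conditional probability of $u_j=v_j=w$ is $f_{j,w}/(m^2f)$. Hence $f_{j,w}\le m^2f$, and Pinsker's inequality gives $|f_{j,w}-f|\le m^2f\sqrt{D_j}$. It follows that
$$\frac1t\sum_j\sum_w|f_{j,w}^2-f^2|\le2m^5f^2\sqrt{\frac{\ln(1/f)}t}.$$
Sum over the odd cells. By Jensen's inequality with weights $f^2/\Phi$, and by Lemma 7,
$$\sum f^2\sqrt{\ln(1/f)}\le\Phi\sqrt{\ln(|T|/\Phi)}\le3\Phi\sqrt C.$$
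The claimed bound therefore holds on average over $j$. ∎

**Lemma 9 (Decoding).** *If $m\theta\le1$, then $R$ has a signed action of defect at most $m\theta$.*

*Proof.* Fix $j$ as in Lemma 8. Put $N=|U|^4$, so that all $Nf(Q)^2$ and $Nf_{j,w}(Q)^2$ are integers. Let
$$X=\{(Q,i)\mid Q\text{ odd},\ 1\le i\le Nf(Q)^2\},$$
and define $X_w$ in the same way from $f_{j,w}$. Then $|X|=N\Phi>0$ and $\sum_w|X\triangle X_w|\le\theta|X|$.

By Lemma 6, $f_{j,w}(-Q)=f_{j,w}(Q)$, so $X_w$ is a signed set under $-(Q,i)=(-Q,i)$. The shift $\phi^j_{w,z}$ commutes with negation and carries $f_{j,w}$ to $f_{j,z}$. It therefore induces a bijection $X_w\to X_z$ of signed sets, and these bijections are compatible with composition. Fix a vertex $w_*$, put $\Omega=X_{w_*}$, and denote the induced bijections by $\iota_w:\Omega\to X_w$. Since $m\ge2$, we have $\theta\le1/2$ and $|\Omega|\ge|X|/2$.

For an edge $(w,w')$ with label $g$ and sign $\epsilon$, define a partial injection of $\Omega$ by
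$$\omega g=\omega'\quad\text{if and only if}\quad\iota_w(\omega)=\epsilon\,\iota_{w'}(\omega').\tag{1}$$
This does not depend on the edge. Indeed, let $(z,z')$ have label $g$ and sign $\epsilon'$. By Lemma 6 for the shift (S3), the equality on the right of (1) is equivalent to $\iota_z(\omega)=\epsilon'\iota_{z'}(\omega')$. The partial injection commutes with negation, so it extends to a permutation of $\Omega$ that does. This defines a signed action.

Let $\xi\in\bigcap_zX_z$, and put $\omega_w=\iota_w^{-1}(\xi)$. By (1), we have $\omega_wg=\epsilon\omega_{w'}$ along every edge. Going around a cycle shows that its equation holds at $\omega_{w_0}$, where $w_0$ is its initial vertex. That equation is therefore violated at no more than
$$\Bigl|X_{w_0}\setminus\bigcap_zX_z\Bigr|\le\sum_z|X\triangle X_z|\le\theta|X|\le2\theta|\Omega|$$
points. There are at most $m/2$ equations. ∎

**Theorem 5 (Undecidable gap).** *There is an absolute constant $c_2$ such that from a Turing machine $M$ and a number $n_0$ one can compute a set $\Sigma$ of exact atoms of arity at most three over $n\ge n_0$ variables, including $x$ and $y$, and an approximation $p\le(\log\log n)^{c_2}/\log n$, for which:*

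1. *If $M$ halts, then $\Sigma\not\models x\subseteq_{1/4}y$.*
2. *Otherwise, $\Sigma\models x\subseteq_py$.*

*Proof.* Take $d$ and $R$ from Theorem 4, with $d$ at least $n_0$ and at least a sufficiently large absolute constant. Let $m=|R|\le d^{c_1}$, and put
$$t=\Bigl\lfloor\frac{2^d}{100m}\Bigr\rfloor,\qquad\Sigma=\Sigma(R,t),\qquad p=\frac{198^2m^{12}}t.$$
Then $p\le d^{14c_1}2^{-d}\le1$. Since $n=2m^t+2$, we have $2^{d/2}\le\log n\le2^d$. So $p\le(2\log\log n)^{14c_1}/\log n$, and we may take $c_2=28c_1$.

If $M$ halts, Lemma 5 applies. Otherwise, let $T\models\Sigma$ with $T[x]\not\subseteq T[y]$. By Theorem 4 and Lemma 9, $6m^6\sqrt{C/t}=m\theta\ge1/33$. This says that $1/C\le p$, so $T\models x\subseteq_py$. ∎

Call $p^*=\inf\{p\mid\Sigma\models x\subseteq_py\}$ the *least implied ratio*. To *approximate it within $F(n)$* is to compute a rational $q$ with $p^*\le q\le F(n)p^*$.

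**Theorem 6 (Near-optimality).** *There is an absolute constant $c$ such that the following holds for every fixed $k\ge3$, for unary conclusions and assumptions of arity at most $k$.*

1. *The rules R1–R6 are complete up to a factor $O(\log n)$, and $p^*$ can be approximated within this factor in PTIME.*
2. *No sound effective proof system is complete up to a factor $\log n/(\log\log n)^c$, and no algorithm approximates $p^*$ within this factor. This remains true for exact assumptions, and when the guarantee is required only for sufficiently large $n$.*

*Proof.* The first claim follows from Theorem 1. The number $d(y)$ in its proof satisfies $p^*\le d(y)\le Lp^*$, and is found by a shortest-path algorithm.

For the second claim, put $c=c_2+1$ and $F(n)=\log n/(\log\log n)^c$. For large $n_0$, the instances of Theorem 5 satisfy $F(n)p\le1/4$. Suppose that a sound effective system $\vdash'$ is complete up to $F(n)$ on these instances. Then $M$ does not halt if and only if $\Sigma\vdash'x\subseteq_qy$ for some $q\le1/4$. The non-halting machines would thus be computably enumerable, a contradiction. Similarly, an approximation within $F(n)$ would exceed $1/4$ exactly when $M$ halts. ∎

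## 6 Conclusion and future work

For unary conclusions and any fixed arity bound $k\ge3$, the rules of [8] are optimal among sound effective proof systems up to a power of $\log\log n$. Three questions remain.

For binary assumptions, we know that R1–R6 lose a factor $\Theta(\log n)$ on unary conclusions, but our lower bound for arbitrary effective systems does not apply. Ternary atoms are needed only in Lemma 6, to compare cells.

The power of $\log\log n$ comes from the length of the systems in Theorem 4. We do not know whether it can be removed.

For binary conclusions and ternary assumptions, Proposition 1 shows that R1–R6 lose a polynomial factor. It is open whether every sound effective proof system must do so.

## References

1. Babai, L., Luks, E.M., Seress, Á.: Fast management of permutation groups I. SIAM J. Comput. 26 (1997)
2. Bollobás, B.: On generalized graphs. Acta Math. Acad. Sci. Hungar. 16 (1965)
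3. Bowen, L., Chapman, M., Lubotzky, A., Vidick, T.: The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110
4. Bowen, L., Chapman, M., Vidick, T.: The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173
5. Casanova, M.A., Fagin, R., Papadimitriou, C.H.: Inclusion dependencies and their interaction with functional dependencies. J. Comput. Syst. Sci. 28 (1984)
6. Chandra, A.K., Vardi, M.Y.: The implication problem for functional and inclusion dependencies is undecidable. SIAM J. Comput. 14 (1985)
7. Fröhlich, N., Häggblom, M., Hirvonen, Å., Hirvonen, M.: Approximate functional dependencies—implication problem revisited. arXiv:2608.16570
8. Häggblom, M.: Axiomatizing approximate inclusion. arXiv:2505.19834. See also [14].
9. Impagliazzo, R., Moore, C., Russell, A.: An entropic proof of Chang's inequality. SIAM J. Discrete Math. 28 (2014)
10. Kenig, B., Suciu, D.: Integrity constraints revisited: From exact to approximate implication. Log. Methods Comput. Sci. 18 (2022)
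11. Kleitman, D.J., Spencer, J.: Families of $k$-independent sets. Discrete Math. 6 (1973)
12. Mitchell, J.C.: The implication problem for functional and inclusion dependencies. Inform. Control 56 (1983)
13. Moore, E.F., Shannon, C.E.: Reliable circuits using less reliable relays. J. Franklin Inst. 262 (1956)
14. Häggblom, M.: Axiomatizing variants of approximate inclusion. In: FoIKS 2026, pp. 341–346. Springer (2026)
15. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27 (1998)
16. Slofstra, W.: The set of quantum correlations is not closed. Forum Math. Pi 7 (2019)
17. Tuza, Zs.: Inequalities for two set systems with prescribed intersections. Graphs Combin. 3 (1987)
18. Universal linear images of entropy and rank cones. Preprint, arXiv:2612.24922
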